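# Empirical strategies in average Markov games under unbounded payoff and stationary ergodic disturbances

Claude

*Autonomous unpublished manuscript*

We consider zero-sum games on Borel spaces with possibly unbounded payoff and dynamics $x_{t+1}=F(x_t,a_t,b_t,\xi_t)$, where $\{\xi_t\}$ is an observable stationary ergodic process with unknown law. We construct one pair of strategies, independent of that law, which is average optimal whenever the game has compact action sets, satisfies continuity and stability conditions, and has an upper value that does not depend on the initial state. For independent disturbances, this removes the Lipschitz, moment and dimension hypotheses from a theorem of Luque-Vásquez and Minjárez-Sosa, and weakens its ergodicity hypothesis. Under their hypotheses, with independent disturbances in $[0,1]^k$ and $k\ge3$, the same strategies lose $O(n^{1-1/k})$ in $n$ stages. This order is optimal in the worst case.

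*Keywords:* Markov games, empirical estimation, stationary ergodic disturbances, average criterion

*Classification:* 91A15, 93E35, 60G10

## 1. INTRODUCTION

The players of a stochastic game rarely know the law of the noise that drives it. They may also have no reason to believe that this noise is independent from stage to stage. It is therefore natural to look for strategies that are optimal in the long run without either piece of information.

We study this question for two-person zero-sum games with dynamics
$$x_{t+1}=F(x_t,a_t,b_t,\xi_t),\qquad t=0,1,\ldots,\tag{1}$$
where $a_t,b_t$ are the actions and $\xi_t$ is an observable disturbance. Luque-Vásquez and Minjárez-Sosa [13, Theorem 5.3] obtained average optimal strategies by solving empirical discounted games with discount factors tending to one. Besides continuity, drift and minorization conditions, they require the disturbances to be independent and identically distributed (i.i.d.) in $\Re^k$, with a moment condition. They also require the unknown discounted values, composed with $F$, to be equi-Lipschitz in the disturbance.

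Our main result, Theorem 5.1, gives a single pair of strategies with the following properties.

- It is average optimal for every stationary ergodic disturbance process under which the game is continuous, stable, and has an upper value independent of the initial state (Assumptions 3.1–3.3). No mixing, finite memory, minorization or Lipschitz condition is imposed. The existence of the value is part of the conclusion.
- Its guarantee in expectation is uniform over the opponent's strategies. Under a stronger stability condition, the guarantee also holds almost surely.
- For i.i.d. disturbances and under a Lipschitz condition, it satisfies an explicit loss bound. For disturbances in $[0,1]^k$, $k\ge3$, the order of this bound is minimax optimal (Theorem 5.3).

In the i.i.d. case, the conditions that [13] uses for the game with *known* distribution already suffice for optimality (Corollary 5.2). The strategies have to change, since those of [13] can fail without the equi-Lipschitz condition (Example 6.1).

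The conditional law of $\xi_t$ given the past is only a measurable function of infinitely many coordinates, and we do not assume that an average optimality equation has a solution. We use instead a zero–one law for an auxiliary stopping game. It shows that a fixed countable family of strategies contains a nearly optimal one for every law under consideration. A bandit algorithm selects among them. When the data pass a test of independence and the empirical game has a regular approximate solution, the players use that solution instead.

Games with unknown i.i.d. disturbances are also treated in [15, 16]. For one controller and bounded costs, Kara, Raginsky and Yüksel [11] prove consistency of empirical models under ergodicity or regularity conditions, and Zhou, Song and Yüksel [20] obtain rates for Lipschitz models. Regret bounds for finite games appear in [19]. Universal schemes for dependent data are known when there is no controlled state [1], and for one controller with finite alphabets and finite memory [6]. We know of no earlier result for games (1) under an unknown stationary ergodic law.

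Several of our tools are borrowed. Quantized finite windows of the past are standard in universal prediction [1]. The bandit algorithm is Exp3 [2], and the use of experts on growing blocks comes from [5, 17]. The comparison of two half samples is taken from [4]. The stopping recursion is that of leavable games [14]. The role of the least favourable initial state was found in [18] for finite games and in [8] for compact ones.

Section 2 describes the model, and Section 3 gives the assumptions and two lemmas. The strategies are constructed in Section 4 and analyzed in Section 5. Section 6 discusses the assumptions through examples.

**Notation.** Each Borel space $Y$ carries a fixed metric, and $\mathbb P(Y)$ is its space of probability measures with the weak topology. We write $\|f\|_{BL}$ for the larger of $\sup|f|$ and the Lipschitz constant of $f$, and
$$\|\mu-\nu\|:=\sup\Big\{\int f\,\mathrm d(\mu-\nu):\|f\|_{BL}\le1\Big\}.$$
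A mixed action in place of an action denotes integration. The truncation of $z$ to $[-N,N]$ is $[z]_N$. By the *selection theorem* we mean that a Borel set with nonempty compact sections has a Borel selector [12, Theorem 18.18].

## 2. THE GAME MODEL

The state space $X$, the action spaces $A,B$ and the disturbance space $S$ are Borel spaces. The admissible actions at $x$ form nonempty sets $A(x)$ and $B(x)$, and
$$\mathbb K:=\{(x,a,b):a\in A(x),\ b\in B(x)\}.$$
The maps $F:\mathbb K\times S\to X$ and $r:\mathbb K\to\Re$ are measurable.

Let $\{\xi_t\}_{t\in\mathbb Z}$ be a stationary ergodic process in $S$. Its past at time $t$ is $\omega_t:=(\ldots,\xi_{t-2},\xi_{t-1})$. Let $\Omega$ be the space of pasts, and let $\omega s$ be the past $\omega$ followed by $s$. We write $P$ for the law of the process and also for that of $\omega_0$. Fix a version $\theta(\mathrm ds|\omega)$ of the conditional law of $\xi_0$ given $\omega_0=\omega$. In the i.i.d. case we always take the constant version $\theta$.

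At stage $t$ the players choose $a_t,b_t$ simultaneously, and player 2 pays $r_t:=r(x_t,a_t,b_t)$ to player 1. Then $\xi_t$ is drawn from $\theta(\cdot|\omega_t)$ and observed, and the state moves by (1). For a function $u$ on $X\times\Omega$, put
$$Qu(x,a,b,\omega):=\int_Su(F(x,a,b,s),\omega s)\,\theta(\mathrm ds|\omega).$$

A strategy chooses admissible mixed actions as measurable functions of $\omega_0$ and of the history $(x_0,a_0,b_0,\xi_0,\ldots,x_t)$. Private randomization is allowed, since it can be replaced by a behaviour strategy [3]. A strategy is *adaptive* if it depends neither on $\omega_0$ nor on the law of the disturbances. Our strategies will be adaptive, while the opponent may use both.

**Optimality criterion.** Let $E_{x,\omega}^{\pi^1,\pi^2}$ be the expectation when $x_0=x$ and $\omega_0=\omega$. Let $E_x^{\pi^1,\pi^2}$ be the expectation when $\omega_0$ has law $P$. Define
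$$J_n(x,\pi^1,\pi^2):=\frac1nE_x^{\pi^1,\pi^2}\sum_{t<n}r_t,\qquad J:=\liminf_{n\to\infty}J_n .$$
A pair $(\pi_*^1,\pi_*^2)$ is *average optimal with value* $j^*$ if
$$\inf_{\pi^2}J(x,\pi_*^1,\pi^2)=j^*=\sup_{\pi^1}J(x,\pi^1,\pi_*^2),\qquad x\in X.$$
For an adaptive pair, these equalities remain true when $\omega_0$ is hidden from both players.

Let $L(x,\omega)\le U(x,\omega)$ be the lower value ($\sup\inf$) and the upper value ($\inf\sup$) of the average payoff computed with $E_{x,\omega}$. Set
$$\underline j:=\operatorname*{ess\,sup}_{\omega}\ \inf_xU(x,\omega),\qquad \bar j:=\operatorname*{ess\,inf}_{\omega}\ \sup_xL(x,\omega).$$
An essential bound here means the best bound valid outside a $P$-null set, so no measurability is needed. In the i.i.d. case, $L$ and $U$ do not depend on $\omega$ and are the values defined in [13]. Then $\underline j=\inf U$ and $\bar j=\sup L$.

## 3. ASSUMPTIONS AND PRELIMINARY RESULTS

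The first two assumptions are in force throughout Sections 3–5, except where we are verifying them. In the i.i.d. case the first is [13, Assumption 3.1].

**Assumption 3.1.** (Continuity)

(a) The multifunctions $A(\cdot)$ and $B(\cdot)$ are continuous and have compact values.

(b) The payoff $r$ is continuous, and $|r(x,a,b)|\le MW(x)$ for a constant $M$ and a continuous $W:X\to[1,\infty)$. For each $\omega$, the function $QW(\cdot,\omega)$ is finite and continuous on $\mathbb K$.

(c) For each $s$, the map $F(\cdot,s)$ is continuous on $\mathbb K$.

**Assumption 3.2.** (Stability)

(a) There are $\beta\in(0,1)$ and a $P$-integrable $d\ge0$ such that $QW(x,a,b,\omega)\le\beta W(x)+d(\omega)$. In the i.i.d. case we take $d$ constant.

(b) For each $x\in X$ and $\varepsilon>0$ there is a compact $C\subset X$ such that, for all $t,\pi^1,\pi^2$,
$$E_x^{\pi^1,\pi^2}\big[W(x_t)1_{\{x_t\notin C\}}\big]\le\varepsilon .$$

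Put $d_j(\omega):=E[d(\omega_j)\mid\omega_0=\omega]$, computed from the kernel $\theta$. The set where all the $d_j$ are finite has full measure and is absorbing for $\{\omega_t\}$. We restrict $\omega$ to this set.

Let $\mathbb C$ be the class of Borel functions $u(x,\omega)$ that are continuous in $x$ and satisfy $|u|\le c(W+d_0+\cdots+d_n)$ for some $c$ and $n$. For $u\in\mathbb C$, let
$$Tu(x,\omega):=\operatorname{val}\,(r+Qu)(x,\cdot,\cdot,\omega)$$
be the value in mixed actions of the one-stage game on $A(x)\times B(x)$. Generalized dominated convergence shows that $Qu$ is continuous on $\mathbb K$ for each $\omega$. Hence $Tu$ is continuous in $x$, by Berge's theorem, and measurable in $\omega$. Thus $T$ is a monotone map of $\mathbb C$ into itself.

For fixed $x$ and $u\in\mathbb C$, Assumption 3.2(b) and stationarity imply that
$$u(x_t,\omega_t)\ \text{ is uniformly integrable under }E_x^{\pi^1,\pi^2},\text{ over all }t,\pi^1,\pi^2.\tag{2}$$

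Each of the next three assumptions is used only for one part of the main theorem.

**Assumption 3.3.** For almost every $\omega$, at least one of $U(\cdot,\omega)$ and $L(\cdot,\omega)$ is constant on $X$.

**Assumption 3.4.** The function $d$ is constant, and there is $p\in(1,2]$ with $QW^p\le\beta W^p+d$. Moreover, for each $\varepsilon>0$ there is a compact $C$ such that, for all $y,\omega,t,\pi^1,\pi^2$,
$$E_{y,\omega}^{\pi^1,\pi^2}\big[W(x_t)1_{\{x_t\notin C\}}\big]\le\varepsilon+\beta^tW^p(y).$$

Call a continuous $u:X\to\Re$ *$\lambda$-regular* if $|u|\le\lambda W$ and $\|u(F(x,a,b,\cdot))\|_{BL}\le\lambda W(x)$ on $\mathbb K$.

**Assumption 3.5.** The disturbances are i.i.d., and there is an integer $\lambda_0\ge1$ with the following property. For each $\eta>0$ there are $q\in\Re$ and a $\lambda_0$-regular $u$ with $|Tu-u-q|\le\eta W$.

**Remark 3.6.** (a) If $X$ is compact, Assumptions 3.2 and 3.4 hold with $W\equiv1$ for every disturbance process.

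(b) Let $X=S=\Re$, $A(x)=B(x)=[-1,1]$ and $F=x/2+a+b+s$. Let $r$ be continuous, and Lipschitz in $x$ uniformly in the actions. Then Assumptions 3.1–3.3 hold for *every* stationary ergodic process with $E|\xi_0|<\infty$.

To see this, take $W=1+|x|$, $\beta=1/2$ and $d(\omega)=5/2+\int|s|\,\theta(\mathrm ds|\omega)$, using a version for which $d$ is finite. The bound
$$|x_t|\le|x_0|+\sum_{j\ge1}2^{1-j}(2+|\xi_{t-j}|)$$
is stationary and integrable, which gives Assumption 3.2(b). Two plays with the same actions and disturbances, started at $x$ and $y$, are at distance $2^{-t}|x-y|$ at time $t$. Their total payoffs differ by a bounded amount, which gives Assumption 3.3.

(c) In the i.i.d. case, parts (a) and (b) of [13, Assumption 3.2], a condition that comes from [10], read
$$Q(\cdot|x,a,b)\ge\psi(x,a,b)\,m^*(\cdot),\qquad QW\le\beta W+\psi d,\qquad d=\int W\,\mathrm dm^*<\infty.\tag{3}$$
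Here $Q(\cdot|x,a,b)$ is the law of the next state, $m^*\in\mathbb P(X)$, and $\psi:\mathbb K\to[0,1]$ is measurable. To make its empirical games well defined, [13, Assumption 3.3] also requires
$$W(F(x,a,b,s))\le\beta W(x)+d\quad\text{on }\mathbb K\times S.\tag{4}$$

(d) The full set of hypotheses of [13], including (4), implies Assumption 3.5. By [13, (18), (20) and Assumption 5.1(c)], the relative discounted values $\phi_\alpha$ are continuous and satisfy $T(\alpha\phi_\alpha)=j_\alpha+\phi_\alpha$ for constants $j_\alpha$. Moreover, $|\phi_\alpha|\le cW$ and $\phi_\alpha(F(x,a,b,\cdot))$ is $cW(x)$-Lipschitz, with $c$ independent of $\alpha\in(0,1)$. By (4), $u=\alpha\phi_\alpha$ is $c(1+d)$-regular, and $|Tu-u-j_\alpha|\le(1-\alpha)cW$.

**Lemma 3.7.** Let the disturbances be i.i.d., and let Assumption 3.1 hold. Then (3) implies Assumption 3.2. Conditions (3) and (4) together imply Assumption 3.4, after enlarging $d$.

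Proof. Let $D\subset X$ be compact and $\eta>0$. The part $\mathbb K_D$ of $\mathbb K$ lying over $D$ is compact. We first find a compact $D'\supset D$ with
$$Q(W1_{X\setminus D'})\le\eta\quad\text{on }\mathbb K_D.\tag{5}$$
The continuous functions $Q(W-K)^+=QW-Q(W\wedge K)$ decrease to $0$ as $K\to\infty$. By Dini's theorem, $Q(W-K)^+\le\eta/2$ on $\mathbb K_D$ for some $K$.

The map $s\mapsto F(\cdot,s)$ is measurable into the separable metric space $C(\mathbb K_D,X)$. By Lusin's theorem it is continuous on a compact $S_0$ with $\theta(S\setminus S_0)\le\eta/(2K)$. The set $D':=D\cup F(\mathbb K_D\times S_0)$ is compact and satisfies (5).

Now fix $x\in X$ and $l\in\mathbb N$. Choose a compact $D_0\ni x$ with $\int_{X\setminus D_0}W\,\mathrm dm^*\le\eta$, and put $D_{j+1}:=D_j'$. Define
$$f_j:=\min\{\beta^jW,\ j\eta+W1_{X\setminus D_{l-j}}\}\quad(0\le j\le l),\qquad f_j:=\beta^jW\quad(j>l).$$
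The kernel $R:=Q-\psi m^*$ is nonnegative and satisfies $RW\le\beta W$. Together with (5), this gives $Rf_j\le f_{j+1}$. Hence $Qf_j\le f_{j+1}+\int f_j\,\mathrm dm^*$. Iterating, we obtain for all strategies
$$E_y\big[W(x_t)1_{\{x_t\notin D_l\}}\big]\le f_t(y)+(l+1)^2\eta+\frac{d\beta^{l+1}}{1-\beta}.$$
We have $f_t(x)\le\max\{l\eta,\beta^{l+1}W(x)\}$ and $f_t(y)\le\beta^tW(y)$. Choosing first $l$ large and then $\eta$ small gives Assumption 3.2(b) and the last condition of Assumption 3.4.

Assumption 3.2(a) is immediate. Finally, (4) and convexity give $QW^2\le\beta W^2+d^2/(1-\beta)$. □

For $g\in\Re$, define an increasing sequence in $\mathbb C$ and its limit by
$$u_0:=0,\qquad u_{n+1}:=(Tu_n-g)^+,\qquad u_\infty:=\lim_nu_n\in[0,\infty].\tag{6}$$
We call $g$ *safe* if, for almost every $\omega$, we have $u_\infty(x,\omega)=\infty$ for all $x$.

**Lemma 3.8.** (a) If $u_\infty(x,\omega)<\infty$, then $U(x,\omega)\le g$, and $Qu_\infty(x,a,b,\omega)<\infty$ for some admissible $a,b$.

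(b) Every $g<\underline j$ is safe.

Proof. (a) For any $(x,\omega)$, consider the sets
$$\Big\{\nu\in\mathbb P(B(x)):\max_{a\in A(x)}(r+Qu_n)(x,a,\nu,\omega)\le g+u_\infty(x,\omega)\Big\}.$$
They are compact and decrease with $n$. They are nonempty because $Tu_n\le g+u_{n+1}$. Their intersection is therefore nonempty and compact, and it has a Borel graph. The selection theorem and monotone convergence give a kernel $\varphi^2(\cdot|x,\omega)$ with
$$(r+Qu_\infty)(x,a,\varphi^2,\omega)\le g+u_\infty(x,\omega),\qquad a\in A(x).$$
This proves the second assertion. Iterating it and using $u_\infty\ge0$, we get
$$E_{x,\omega}^{\pi^1,\varphi^2}\sum_{t<n}r_t\le ng+u_\infty(x,\omega)\quad\text{for all }n,\pi^1,$$
which proves the first.

(b) The set $\Omega_g:=\{\omega:u_\infty(x,\omega)<\infty\text{ for some }x\}$ is analytic, hence universally measurable. By (a), $\omega\in\Omega_g$ implies $\omega s\in\Omega_g$ for $\theta(\cdot|\omega)$-almost every $s$. Thus $1_{\Omega_g}(\omega_0)\le1_{\Omega_g}(\omega_1)$ a.s. Stationarity forces equality, and ergodicity gives $P(\Omega_g)\in\{0,1\}$. If this probability were one, (a) would give $\underline j\le g$. □

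## 4. THE EMPIRICAL STRATEGIES

We describe the construction for player 1. For player 2, exchange the roles and change the sign of the payoff.

**Lemma 4.1.** There is a sequence of admissible kernels $\varphi_i(\mathrm da|x)$, depending only on $X$, $A$ and $A(\cdot)$, with the following property. For every continuous $H:\mathbb K\to\Re$, every compact $C\subset X$ and every $\varepsilon>0$, some $i$ satisfies
$$H(x,\varphi_i,b)\ge\operatorname{val}H(x,\cdot,\cdot)-\varepsilon,\qquad x\in C,\ b\in B(x).\tag{7}$$

Proof. For each $c$ in a countable dense subset of $A$, use the selection theorem to choose a point $p_c(x)\in A(x)$ nearest to $c$. Call a finite rational convex combination of the kernels $\delta_{p_c(x)}$ *elementary*.

Take a finite list of sets from a countable base of $X$, each with an elementary kernel. At $x$, use the kernel of the first set containing $x$, or the first kernel if there is no such set. This defines countably many kernels $\varphi_i$.

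Fix $z\in C$. There are $a_1,\ldots,a_m\in A(z)$ and rational probability weights $w_j$ with
$$\min_{b\in B(z)}\sum_jw_jH(z,a_j,b)>\operatorname{val}H(z,\cdot,\cdot)-\varepsilon .$$
By Assumption 3.1(a) and continuity, there is $\gamma>0$ such that this inequality persists when $z$ is replaced by any $x$ within $\gamma$ of it, and each $a_j$ by any point of $A(x)$ within $\gamma$ of it.

Choose $c_j$ in the dense set at distance less than $\gamma/3$ from $a_j$. By lower semicontinuity, $\operatorname{dist}(c_j,A(x))<\gamma/3$ for $x$ near $z$. Hence $\sum_jw_j\delta_{p_{c_j}(x)}$ satisfies the inequality in (7) on a basic neighbourhood of $z$. A finite subcover of $C$ completes the proof. □

Fix a countable algebra $\mathcal S$ generating the Borel sets of $S$. Let $\mathcal A$ be the countable algebra of sets of pasts generated by the cylinders with sides in $\mathcal S$. An *expert* is a kernel
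$$\sigma(\cdot|x,\omega)=\varphi_{\iota(\omega)}(\cdot|x),$$
where $\iota$ takes finitely many values, each on a set of $\mathcal A$. List the experts as $\sigma_1,\sigma_2,\ldots$, with repetitions, so that $\sigma_i$ uses at most the last $i-1$ disturbances.

**Proposition 4.2.** Let $g$ be safe, $x\in X$ and $\varepsilon>0$. There are an expert $\sigma$, a nonnegative $v\in\mathbb C$ and a measurable $f\ge0$ on $X\times\Omega$ such that:

(i) $(r+Qv)(y,\sigma,b,\omega)\ge v(y,\omega)+g-\varepsilon-f(y,\omega)$ for all $y,\omega$ and $b\in B(y)$;

(ii) $|r-[r]_N|\le f$ for all sufficiently large $N$;

(iii) $E_x^{\pi^1,\pi^2}f(x_t,\omega_t)\le\varepsilon$ for all $t,\pi^1,\pi^2$.

Under Assumption 3.4 one can also arrange that

(iv) $f(y,\omega)\le f_1(y)+f_2(\omega)$, where $f_2$ is bounded, $\int f_2\,\mathrm dP\le\varepsilon$, and $E_{y,\omega}^{\pi^1,\pi^2}f_1(x_t)\le\varepsilon+c\beta^tW^p(y)$ for a constant $c$ and all $y,\omega,t,\pi^1,\pi^2$.

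Proof. Put $M_g:=M+|g|$, and let $C$ be compact. For almost every $\omega$, the open sets $\{u_n(\cdot,\omega)>0\}$ increase to $X$. So, for $v:=u_n$ with $n$ large, the set $D:=\{\omega:\min_Cv(\cdot,\omega)=0\}$ has probability as small as we wish.

Where $v>0$, we have $u_{n+1}\ge v>0$, and hence $Tv-g=u_{n+1}\ge v$. Where $v=0$, we have $Tv\ge-MW$. Therefore
$$Tv\ge v+g-M_gW1_{\{y\notin C\text{ or }\omega\in D\}}.\tag{8}$$

Let $C'$ be another compact set. Let $i(\omega)$ be the least index that satisfies (7) on $C'$ for $H=(r+Qv)(\cdot,\omega)$. For each index this condition defines a coanalytic set of pasts, so $i(\cdot)$ is universally measurable. Since $\mathcal A$ is a generating algebra, $i(\cdot)$ agrees with some $\iota$ as above outside a Borel set $D'$ of arbitrarily small probability. Let $\sigma$ be the corresponding expert, and set
$$f:=M_gW1_{\{y\notin C\text{ or }\omega\in D\}}+(M_gW+v)1_{\{y\notin C'\text{ or }\omega\in D'\}}.$$

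If $y\in C'$ and $\omega\notin D'$, then (i) follows from (7) and (8). Otherwise it follows from $r+Qv\ge-MW$. Property (ii) holds for $N\ge M\max_CW$. Property (iii) follows from Assumption 3.2(b) and (2) if we choose $C$, $n$, $C'$ and $\iota$ in this order.

Under Assumption 3.4, $d$ is constant, so $M_gW+v\le c_vW$ for some constant $c_v$. The same order of choices gives (iv), with
$$f_1=M_gW1_{X\setminus C}+c_vW1_{X\setminus C'},\qquad f_2=M_g(\max_CW)1_D+c_v(\max_{C'}W)1_{D'}.\qquad\square$$

**The estimation process.** Divide time into epochs. Epoch $N\ge1$ has $N^5$ stages and starts at $t_N:=\sum_{j<N}j^5$. For $N\ge3$ put $l=l_N:=\lfloor t_N/2\rfloor$. Then $l\ge\max\{16,N\}$, and $l$ is of order $N^6$.

Let $\theta_l$ and $\theta_l'$ be the empirical distributions of $\xi_0,\ldots,\xi_{l-1}$ and of $\xi_l,\ldots,\xi_{2l-1}$. Let $\mu_N$ be the first element of a fixed dense sequence in $\mathbb P(S)$ with $\|\mu_N-\theta_l\|\le1/l$. Let $\rho_N$ be the least multiple of $1/l$ such that
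$$\rho_N\ge\|\theta_l-\theta_l'\|+5\sqrt{(\ln l)/l}.$$

List the pairs in $\mathcal A\times\mathcal S$ as $(D_i,S_i)$, with repetitions, so that $D_i$ depends on at most the last $i-1$ coordinates. Put
$$\Gamma_{N,i}:=\frac1l\sum_{t=l}^{2l-1}1_{D_i}(\omega_t)\big[1_{S_i}(\xi_t)-\theta_l(S_i)\big],\qquad i\le N.$$
We say that *test $N$ is passed* if $|\Gamma_{N,i}|\le1/N$ for all $i\le N$. In the i.i.d. case we write
$$\delta_t:=E\|\theta_t-\theta\|,\qquad\bar w:=d/(1-\beta).$$

**Lemma 4.3.** (a) If the disturbances are not i.i.d., then a.s. only finitely many tests are passed.

(b) If they are i.i.d., test $N$ fails with probability at most $N^3/l$. Moreover, $\rho_N\to0$ a.s., and
$$P(\|\mu_N-\theta\|\ge\rho_N)\le1/l,\qquad E\rho_N\le2\delta_l+6\sqrt{(\ln l)/l}.$$

Proof. (a) In this case $\xi_0$ is not independent of $\omega_0$. Hence $1_{D_i}(\omega_0)$ and $1_{S_i}(\xi_0)$ have nonzero covariance for some $i$. By Birkhoff's theorem, $\Gamma_{N,i}$ converges a.s. to this covariance.

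(b) Add and subtract $\theta(S_i)$ inside the bracket. This splits $\Gamma_{N,i}$ into an average of martingale differences and a term bounded by $|\theta_l(S_i)-\theta(S_i)|$. Each has $L^2$ norm at most $1/(2\sqrt l)$. Chebyshev's inequality and a union bound give $N^3/l$.

By Jensen's inequality and the triangle inequality,
$$\delta_l\le E\|\theta_l-\theta_l'\|\le2\delta_l .$$
This gives the bound on $E\rho_N$. It also shows that $\|\theta_l-\theta\|-\|\theta_l-\theta_l'\|$ has nonpositive mean. Changing one of the $2l$ observations changes this variable by at most $4/l$. By McDiarmid's inequality, it exceeds $s$ with probability at most $e^{-ls^2/16}$. Take $s=4\sqrt{(\ln l)/l}$.

Finally, $\|\theta_t-\theta\|\to0$ a.s. by Varadarajan's theorem, and $\theta_l'=2\theta_{2l}-\theta_l$. Hence $\rho_N\to0$ a.s. □

For $\mu\in\mathbb P(S)$, a *$(\lambda,\eta)$-solution for $\mu$* consists of a number $q$, a $\lambda$-regular $u$, and admissible kernels $\varphi^1(\mathrm da|x)$ and $\varphi^2(\mathrm db|x)$ such that, on $\mathbb K$,
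$$H_\mu(x,a,\varphi^2)-\eta W(x)\le q+u(x)\le H_\mu(x,\varphi^1,b)+\eta W(x).\tag{9}$$
Here $H_\mu:=r+\int u(F(\cdot,s))\,\mu(\mathrm ds)$. By regularity,
$$\text{a }(\lambda,\eta)\text{-solution for }\mu\text{ is a }(\lambda,\eta+\lambda\|\mu-\mu'\|)\text{-solution for }\mu'.\tag{10}$$
Under Assumption 3.5, the selection theorem provides a $(\lambda_0,\eta)$-solution for $\theta$ for every $\eta>0$.

**Lemma 4.4.** Let the disturbances be i.i.d., and consider a $(\lambda,\eta)$-solution for $\theta$ with $\eta\le2\lambda$. Put $c_0:=2+\bar w+2/(1-\beta)$. Then, for all $y,n,\pi^2$,
$$E_y^{\varphi^1,\pi^2}\sum_{t<n}r_t\ge n\big(\sup U-2\eta\bar w\big)-c_0\lambda W(y).$$

Proof. Assumption 3.2(a) gives
$$E_yW(x_t)\le\beta^tW(y)+\bar w.\tag{11}$$
Summing the left inequality of (9) along a play against $\varphi^2$ yields $\sup U\le q+\eta\bar w$. Summing the right one yields
$$E_y^{\varphi^1,\pi^2}\sum_{t<n}r_t\ge nq-\lambda\big(2W(y)+\bar w\big)-\eta\Big(n\bar w+\frac{W(y)}{1-\beta}\Big).$$
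The two inequalities together give the claim. □

**The strategies.** Let $\lambda_N$ be the least integer $\lambda\ge1$ for which $\mu_N$ has a $(\lambda,\lambda\rho_N)$-solution, and let $\lambda_N=\infty$ if there is none. The pair $(\mu_N,\rho_N)$ has countably many possible values. We fix one such solution in advance for each value that admits one, so the choice is measurable.

Epoch $N$ is *empirical* if $N\ge3$, test $N$ is passed, and $\lambda_N^2\rho_N\le1$. In an empirical epoch, $\pi_*^1$ plays the kernel $\varphi^1$ of the chosen solution.

Any other epoch $N$ is cut into $N^4$ blocks of $N$ stages. At the start of block $j$, player 1 draws $I_j\in\{1,\ldots,N\}$ with probabilities
$$p_j(i)\propto\exp\Big(-N^{-5/2}\sum_{j'<j}\hat\ell_{j'}(i)\Big),$$
and follows $\sigma_{I_j}$ throughout the block. The sum runs over the earlier blocks of the same epoch, and
$$\ell_j:=\frac12-\frac1{2N^2}\sum_{t\in\text{block }j}[r_t]_N\in[0,1],\qquad\hat\ell_j(i):=\frac{\ell_j1_{\{I_j=i\}}}{p_j(i)}.$$

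This defines $\pi_*^1$, and $\pi_*^2$ is defined symmetrically. Both depend only on the spaces, the constraint sets, $F$, $r$ and $W$. In particular, they are adaptive.

## 5. OPTIMALITY UNDER THE AVERAGE CRITERION

We can now state the main result.

**Theorem 5.1.** Let $\{\xi_t\}$ be stationary and ergodic, and let Assumptions 3.1 and 3.2 hold.

**(a)** For every $x\in X$,
$$\liminf_{n\to\infty}\ \inf_{\pi^2}J_n(x,\pi_*^1,\pi^2)\ge\underline j,\qquad\limsup_{n\to\infty}\ \sup_{\pi^1}J_n(x,\pi^1,\pi_*^2)\le\bar j.$$

**(b)** Under Assumption 3.3, $\underline j=\bar j=:j^*$ is finite, and $(\pi_*^1,\pi_*^2)$ is average optimal with value $j^*$.

**(c)** Under Assumption 3.4, for every initial state and every strategy of the opponent,
$$\liminf_{n\to\infty}\frac1n\sum_{t<n}r_t\ge\underline j\ \text{ a.s. under }\pi_*^1,\qquad\limsup_{n\to\infty}\frac1n\sum_{t<n}r_t\le\bar j\ \text{ a.s. under }\pi_*^2.$$

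**(d)** Assumption 3.5 implies Assumption 3.3. It also implies that there is $K=K(M,\beta,d,\lambda_0)$ such that, for all $x$, $\pi^2$ and $n\ge2$,
$$n\big[j^*-J_n(x,\pi_*^1,\pi^2)\big]\le K\Big(\sum_{t=1}^n\delta_t+\sqrt{n\ln n}+n^{1/6}W(x)\Big).\tag{12}$$
The same bound holds for $n[J_n(x,\pi^1,\pi_*^2)-j^*]$, for every $\pi^1$.

**Corollary 5.2.** Let the disturbances be i.i.d. in any Borel space, and let Assumption 3.1 and (3) hold. Then the game has a constant value, and $(\pi_*^1,\pi_*^2)$ is average optimal. If (4) also holds, each strategy guarantees this value almost surely.

Thus the average optimality obtained in [13, Theorem 5.3] can be achieved without Assumptions 3.2(c), 3.3 and 5.1 of that paper.

If $S=\Re^k$ with $k\ge3$ and $E|\xi_0|^2<\infty$, then $\delta_t\le ct^{-1/k}$, where $c$ depends only on $k$ and on a bound for this moment. This follows from [7, Theorem 1], since $\|\cdot\|$ is dominated by the Wasserstein distance of order one. The bound (12) is then $O(n^{1-1/k})$. The next result, with $\chi(s)=\min\{s,1\}$, shows that this order cannot be improved.

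**Theorem 5.3.** Let $k\ge1$, and let $\chi:[0,\infty)\to[0,1]$ be continuous, concave and nondecreasing, with $\chi(0)=0$. There are a game with $W\equiv1$ and $M=1$, a state $x$, and a class $\Theta$ of distributions on $[0,1]^k$ with the following properties.

For i.i.d. disturbances with law in $\Theta$, Assumption 3.1, (3) and (4) hold with $\beta=\psi=1/2$ and $d=1$. For every adaptive $\pi^1$, every $\pi^2$ and every $n$,
$$\sup_{\theta\in\Theta}\big[j^*(\theta)-J_n(x,\pi^1,\pi^2)\big]\ge2^{-k-12}\chi(n^{-1/k}).$$
If $\chi(s)=\min\{s,1\}$, all the hypotheses of [13] hold, and so does Assumption 3.5 with $\lambda_0=1$.

### 5.1. Proof of Theorem 5.1

We treat player 1. The bounds behind Lemmas 3.8 and 4.4 hold for every horizon, so they apply to both the lower and the upper limit of the averages. The proof for player 2 is therefore symmetric.

Fix $x$, $g<\underline j$ and $\varepsilon>0$. By Lemma 3.8, $g$ is safe. Take $\sigma=\sigma_i$, $v$ and $f$ from Proposition 4.2. Fix $\pi^2$ and write $E$ for $E_x^{\pi_*^1,\pi^2}$. Constants denoted by $c$ do not depend on $N$ or $\pi^2$.

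Let $\mathcal F_N$ be generated by $\omega_0$, the history at time $t_N$, and the indices drawn in earlier epochs. Let $Y_N$ be the average of $r_t$ over epoch $N$. For $N\ge3$, partition the sample space into three events:

- $B_N$: the epoch is not empirical;
- $G_N$: the epoch is empirical and $\|\mu_N-\theta\|<\rho_N$, with $G_N:=\emptyset$ if the disturbances are not i.i.d.;
- $O_N$: the remaining event.

These events belong to $\mathcal F_N$ and depend only on the disturbances. Lemma 4.3 and the Borel–Cantelli lemma give
$$1_{O_N}\to0\quad\text{a.s.}\tag{13}$$
In the proofs of (a) and (c), we take $N\ge\max\{3,i\}$ so large that Proposition 4.2(ii) holds.

*The event $B_N$.* Put $\gamma=N^{-5/2}$, and let $w_j$ be the sum of the unnormalized weights defining $p_j$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$,
$$\ln\frac{w_{j+1}}{w_j}\le-\gamma\ell_j+\frac{\gamma^2}{2p_j(I_j)}.$$
The initial sum of weights is $N$, and the final sum is at least the weight of expert $i$. Hence
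$$\sum_j\ell_j-\sum_j\hat\ell_j(i)\le\frac{\ln N}{\gamma}+\frac\gamma2\sum_j\frac1{p_j(I_j)}.\tag{14}$$

Let $\tau$ range over the times $t_N+jN$, $0\le j<N^4$. Let $E^\tau$ be the expectation when player 1 follows $\pi_*^1$ before $\tau$ and $\sigma$ from $\tau$ on. This is an admissible strategy, and $E^\tau$ agrees with $E$ on everything that precedes the draw at time $\tau$.

Condition on everything that precedes the draw of $I_j$. The mean of $1/p_j(I_j)$ is then $N$. The mean of $\hat\ell_j(i)$ is the mean of $\ell_j$ given also $I_j=i$, which is its conditional mean under $E^\tau$. Take $E[\cdot|\mathcal F_N]$ in (14) and multiply by $2N^{-3}$. On $B_N$ we obtain
$$\frac1{N^5}E\Big[\sum_{t=t_N}^{t_{N+1}-1}[r_t]_N\Big|\mathcal F_N\Big]\ge\frac1{N^5}\sum_\tau E^\tau\Big[\sum_{t=\tau}^{\tau+N-1}[r_t]_N\Big|\mathcal F_N\Big]-\kappa_N,$$
where $\kappa_N:=N^{-1/2}(1+2\ln N)$.

Remove both truncations by Proposition 4.2(ii). Then sum Proposition 4.2(i) over each block, using $v\ge0$. This gives
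$$E[Y_N|\mathcal F_N]\ge g-\varepsilon-Z_N-V_N-\kappa_N\quad\text{on }B_N,\tag{15}$$
where
$$Z_N:=\frac1{N^5}\sum_\tau\sum_{t=\tau}^{\tau+N-1}\Big(E[f(x_t,\omega_t)|\mathcal F_N]+2E^\tau[f(x_t,\omega_t)|\mathcal F_N]\Big),$$
$$V_N:=\frac1{N^5}\sum_\tau E^\tau[v(x_{\tau+N},\omega_{\tau+N})|\mathcal F_N].$$
Proposition 4.2(iii) and (2) give $EZ_N\le3\varepsilon$ and $EV_N\le c/N$.

*The event $G_N$.* By (10), the solution in use is a $(\lambda_N,2\lambda_N\rho_N)$-solution for $\theta$. Also $\rho_N\le1$. For $m\le N^5$, Lemma 4.4 yields
$$E\Big[\sum_{t=t_N}^{t_N+m-1}r_t\Big|\mathcal F_N\Big]\ge m\big(\sup U-4\bar w\lambda_N\rho_N\big)-c_0\lambda_NW(x_{t_N})\quad\text{on }G_N.\tag{16}$$
Here $\sup U\ge g$, $\lambda_N\rho_N\le\sqrt{\rho_N}$, and $\lambda_N\le\rho_N^{-1/2}\le l^{1/4}\le N^{3/2}$.

Combining (15), (16) and the trivial bound on $O_N$, we get
$$E[Y_N|\mathcal F_N]\ge g-\varepsilon-Z_N-R_N-R_N',\tag{17}$$
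where
$$R_N:=V_N+\kappa_N+cN^{-7/2}W(x_{t_N}),\qquad R_N':=c\sqrt{\rho_N}\,1_{G_N}+1_{O_N}\big(|g|+E[\,|Y_N|\mid\mathcal F_N]\big).$$
We have $ER_N\le cN^{-1/3}$. By Lemma 4.3 and (13), $R_N'\to0$ a.s. The law of the disturbances does not depend on the strategies. Hence bounded convergence and (2) also give $ER_N'\to0$, uniformly in $\pi^2$.

*Proof of (a).* By (17),
$$\liminf_N\ \inf_{\pi^2}EY_N\ge g-4\varepsilon .$$
Since $E|r_t|\le c$, an incomplete last epoch contributes $O(n^{5/6})$ to the expected total payoff of $n$ stages. Therefore $\liminf_n\inf_{\pi^2}J_n\ge g-4\varepsilon$. Let $\varepsilon\downarrow0$ and $g\uparrow\underline j$.

*Proof of (b).* Apply (a) to the pair $(\pi_*^1,\pi_*^2)$. The limit points of the bounded sequence $J_n(x,\pi_*^1,\pi_*^2)$ are at least $\underline j$ and at most $\bar j$. Conversely, by Assumption 3.3, for almost every $\omega$,
$$\bar j\le\sup_yL(y,\omega)\le\inf_yU(y,\omega)\le\underline j.$$
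So the two numbers are equal and finite, and optimality follows from (a).

*Proof of (c).* For a sequence $(y_N)$, put $\langle y\rangle_N:=t_{N+1}^{-1}\sum_{j\le N}j^5y_j$. Since $N^5/t_{N+1}\le6/N$, Kronecker's lemma gives $\langle y\rangle_N\to0$ a.s. in each of two cases:

1. $\sum_NE|y_N|/N<\infty$.
2. The $y_N$ are martingale differences bounded in $L^p$.

In the second case we use Chow's theorem: a martingale whose increments have summable $p$-th absolute moments, $1<p\le2$, converges a.s. [9, Theorem 2.17].

Let $\bar Y_N$ and $\bar f_N$ be the averages over epoch $N$ of $|r_t|$ and of $f_2(\omega_t)$. Assumption 3.4 gives $\sup_tEW^p(x_t)<\infty$, and hence $\sup_NE\bar Y_N^p<\infty$. Proposition 4.2(iv), applied from time $t_N$, gives
$$Z_N\le3\varepsilon+cN^{-5}W^p(x_{t_N})+3E[\bar f_N|\mathcal F_N].$$
Case 1 applies to $R_N$ and to $N^{-5}W^p(x_{t_N})$. Case 2 applies to $Y_N-E[Y_N|\mathcal F_N]$ and to $\bar f_N-E[\bar f_N|\mathcal F_N]$. By Birkhoff's theorem, $\langle\bar f\rangle_N\to\int f_2\,\mathrm dP\le\varepsilon$. Thus (17) yields
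$$\liminf_N\,\langle Y\rangle_N\ge g-7\varepsilon\quad\text{a.s.}$$

An incomplete epoch $N$ contributes at most $N^5\bar Y_N/t_N\le c\bar Y_N/N$ to the average payoff. This tends to zero a.s., because $\sum_NE(\bar Y_N/N)^p<\infty$. Now let $\varepsilon\downarrow0$ and $g\uparrow\underline j$ along sequences.

*Proof of (d).* Lemma 4.4 with $\eta\downarrow0$ gives $\inf L\ge\sup U$. Hence $L\equiv U\equiv j^*$, and $|j^*|\le M\bar w$ by (11). From now on, constants $K$ depend only on $M,\beta,d,\lambda_0$.

Suppose that $\|\mu_N-\theta\|<\rho_N$. Take $\eta=\lambda_0(\rho_N-\|\mu_N-\theta\|)$ in Assumption 3.5. By (10), $\mu_N$ has a $(\lambda_0,\lambda_0\rho_N)$-solution, so $\lambda_N\le\lambda_0$.

Put $e_l:=\delta_l+\sqrt{(\ln l)/l}$. Lemma 4.3 and Markov's inequality now give
$$P(G_N^c)\le\frac1l+\frac{N^3}l+\lambda_0^2E\rho_N\le Ke_l .$$

Consider the first $m$ stages of an epoch $N\ge3$. On $G_N$, use (16) with $\lambda_N\le\lambda_0$. Off $G_N$, (11) bounds the conditional loss by $2M\bar wm+MW(x_{t_N})/(1-\beta)$. Consequently,
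$$E\sum_{t=t_N}^{t_N+m-1}(j^*-r_t)\le K\big(me_l+W(x)\big).\tag{18}$$

For $t$ in epoch $N$, the ratio $t/l$ lies between $1$ and an absolute constant. Jensen's inequality, applied to sums of independent centred terms, gives $l\delta_l\le t\delta_t$. Hence $e_l\le K(\delta_t+\sqrt{(\ln t)/t})$. The first two epochs cost at most $KW(x)$, and $O(n^{1/6})$ epochs begin before time $n$. Summing (18) proves (12). □

### 5.2. Proof of Corollary 5.2

By Lemma 3.7 and parts (a) and (c) of Theorem 5.1, it suffices to prove that $\sup L\le\inf U$. The functions in (6) now depend only on the state.

Let $g>\inf U$. If $g$ were safe, the expert of Proposition 4.2, played as soon as its window is observed, would guarantee $g-2\varepsilon$ from the given state. The state and $\varepsilon$ are arbitrary, so this would give $\inf L\ge g$, which is impossible. Hence $D:=\{u_\infty<\infty\}$ is nonempty.

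By Lemma 3.8(a), each $x\in D$ has admissible actions with $Qu_\infty(x,a,b)<\infty$. Under these actions the next state lies in $D$ a.s. If $\psi$ vanished at all such triples, (3) would give $\inf_DW\le\beta\inf_DW$, contradicting $W\ge1$. So $\psi>0$ at one of them, and (3) gives $\int u_\infty\,\mathrm dm^*<\infty$.

By Lemma 3.8(a) again, $U\le g$ holds $m^*$-almost everywhere. Symmetrically, $L\ge g'$ holds $m^*$-almost everywhere for each $g'<\sup L$. Since $L\le U$, we get $g'\le g$, as required. □

### 5.3. Proof of Theorem 5.3

Player 2 has a single action. Let $A$ consist of the functions $a:\Re^k\to[-1,1]$ that vanish outside $(0,1)^k$, have Lebesgue integral zero, and satisfy $|a(s)-a(s')|\le\chi(|s-s'|)$. This set is compact in the uniform norm. Put
$$X=[-1,1],\qquad F(x,a,s)=a(s),\qquad r(x,a)=x,\qquad x_0=0.$$

Let $\Theta$ consist of the laws on $[0,1]^k$ with mass at least $1/2$ at the origin. Assumption 3.1, (3) and (4) hold, with $m^*$ the unit mass at $0$. The function $u(x)=x$ satisfies $Tu=u+j^*(\theta)$, where $j^*(\theta)=\max_a\int a\,\mathrm d\theta$. Each discounted value also equals $x$ plus a constant. This proves the last assertion of the theorem.

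Let $m:=\lceil(2^{k+4}n)^{1/k}\rceil\le64n^{1/k}$. Divide the unit cube into $m^k$ cubes. Cut cube $i$ along the first coordinate into two equal halves $H_i^+$ and $H_i^-$. For a sign vector $z$, let $\theta_z$ have mass $1/2$ at the origin, plus Lebesgue measure on $\bigcup_iH_i^{z_i}$.

On each half $H$, put $a_z(s)=\pm\frac12\chi(\operatorname{dist}(s,\partial H))$, with the plus sign on the halves $H_i^{z_i}$. Since $\chi$ is subadditive, $a_z\in A$. The distance to the boundary is at least $1/(8m)$ on a fraction $2^{-k}$ of each half. By concavity,
$$j^*(\theta_z)\ge2^{-k-5}\chi(1/m).$$

Every $a\in A$ has integral zero, so
$$\int a\,\mathrm d\theta_z=\sum_i\frac{z_i}2\Big(\int_{H_i^+}a-\int_{H_i^-}a\Big).$$
Each term has absolute value at most $\chi(1/m)/(4m^k)$.

Now choose $z$ uniformly at random. Given the history and the action at time $t<n$, the signs of the cubes containing no nonzero observation remain uniform. At most $n$ cubes contain such an observation. Averaging over $z$, we obtain
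$$Ex_{t+1}\le\frac{n\chi(1/m)}{4m^k}\le2^{-k-6}\chi(1/m).$$
Thus, for some $z$, the loss per stage is at least $2^{-k-6}\chi(1/m)\ge2^{-k-12}\chi(n^{-1/k})$. □

## 6. CONCLUDING REMARKS

The modulus $\chi$ in Theorem 5.3 can tend to zero arbitrarily slowly. Hence no rate uniform in $\theta$ can be added to Corollary 5.2 without a further hypothesis. That theorem uses a compact infinite-dimensional action space, which the model of [13] allows. Faster rates are possible under additional structure; see [20].

The following examples explain the change of strategies and the two main hypotheses. In all three, player 2 has one action, $W\equiv1$, the disturbances are i.i.d., and Assumption 3.1 holds.

**Example 6.1.** (The strategies of [13] can fail without the equi-Lipschitz condition.) Fix any discount factors $\alpha_t\uparrow1$. Let $\theta$ be uniform on $[0,1)$, and put $\epsilon_t:=\sqrt{1-\alpha_t}/8$.

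For each $t\ge1$, divide $[0,1)$ into $2t$ equal intervals. Give each union of $t$ of them a label $y\in[\epsilon_t,2\epsilon_t]$, all labels being distinct, and call this union $E_y$. Let $X$ be the compact set consisting of the labels and $0$, with $E_0=\emptyset$. Let $A=X\cup\{*\}$, where $*$ is an isolated point. Put
$$F(x,*,s)=x1_{E_x}(s),\quad r(x,*)=x,\qquad F(x,y,s)=y1_{E_y}(s),\quad r(x,y)=x-1 .$$
The next state is $0$ with probability at least $1/2$, so Assumptions 3.1–3.3 of [13] hold. Always playing $*$ shows that $j^*\ge0$.

At time $t$, some $E_y$ with $y\ge\epsilon_t$ contains the whole sample. The value $V$ of the empirical discounted game therefore satisfies
$$V(0)\ge-1+\frac{\alpha_t\epsilon_t}{1-\alpha_t}>0$$
for large $t$. The action $*$ at state $0$ yields only $\alpha_tV(0)$, so the empirically optimal strategy does not use it. Since $x_t\le1/4$ and $x_t=0$ with probability at least $1/2$, the true average payoff of that strategy is at most $-1/4$.

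**Example 6.2.** (Assumption 3.2(b) cannot be dropped.) Take
$$X=\mathbb N\times\{\pm1\},\qquad A=\{\pm1\}^{\mathbb N},\qquad S=(\mathbb N\times\{\pm1\})^{\mathbb N}.$$
For $s=(i_m,e_m)_{m\ge1}$, put $F((m,y),a,s)=(m+1,a_{i_m}e_m)$ and $r((m,y),a)=y$. Given a sign array $z$, let the $i_m$ be independent and uniform on $\{1,\ldots,m^2\}$, and let $e_m=z_{m,i_m}$.

A player who knows $z$ plays its row $m$, so the value is $1$ at every state. Now start at $(1,1)$ and choose the entries of $z$ independently and uniformly. By time $t$, an adaptive player has seen at most $t$ entries of row $t+1$. Hence the mean of $r_{t+1}$ is at most $t/(t+1)^2$. By Fatou's lemma, every adaptive strategy has $J\le0$ for some $z$.

**Example 6.3.** (Assumption 3.3 cannot be dropped.) Let $A=S=\{1,\ldots,m\}$ with $m\ge2$, and let $\theta$ be an unknown point mass. From the initial state, play moves to an absorbing state with payoff $1$ if $a_0=\xi_0$, and to one with payoff $0$ otherwise. The value at the initial state is $1$. Every adaptive strategy obtains at most $1/m$ for some $\theta$.

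We have not treated the discounted criterion, nor the strategies that [13] obtains by integrating out the sample, which depend on the unknown law. We give no rate for dependent disturbances and make no claim of computational efficiency.
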